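# Self-Triggered Versus Periodic Control of Constrained Linear Systems: A Sharp Threshold at Factor Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the amount of sampling that event- and self-triggered control can save under hard constraints. We consider known discrete-time linear plants of order $n$ with exact state measurements and deterministic controllers. The disturbance and constraint sets are compact, convex and symmetric. Suppose that a triggered controller robustly satisfies the constraints at a worst-case average sampling rate of at most $1/H$. We prove that, for every $h\le H$, a controller with period $h$ satisfies the constraints enlarged by the factor $\min\{20n^2,\ 3+144n^3\sqrt{h/H}\}$. For a self-triggered controller, it is enough that the interval $H$ is selected once. The constant three is sharp: with a fixed enlargement above three, the saving in sampling rate is at most polynomial in $n$, whereas below three it can be exponential in $n$. Finally, a third-order example with unknown time-varying parameters shows that self-triggered adaptive control obeys no such bound against fixed schedules.

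## I. Introduction

Event-triggered and self-triggered controllers aim to meet a control objective with fewer transmissions than periodic controllers [1]. An event-triggered sensor watches the state and decides when to transmit. A self-triggered controller fixes the next sampling instant in advance, so the sensor can be switched off in between.

Under hard constraints, these mechanisms are usually combined with robust model predictive control (MPC). Tube-based and min-max schemes are given in [2] and [3]. Zhang, Liu and Shi [4] add a set-membership estimator for time-varying parameters. In their simulation, the average sampling interval is 2.63, against 1.63 for the scheme of [3] and 1 for periodic MPC. Such comparisons leave a basic question open. A periodic controller can also be designed for a longer period, and it is unclear how much of the saving really requires triggering.

Answers are available for other criteria. Event-based sampling improves the variance of first-order stochastic systems [5]. Uniform sampling is optimal in the $H_\infty$ problem of [6]. The closest result is due to Antunes and Hespanha [7]: under technical assumptions, event triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. Their proof uses Riccati equations and completion of squares, which do not capture pointwise constraints. The sampling performance of a given event-triggered loop is computed in [8]. To our knowledge, no published bound covers all triggered controllers under hard constraints and depends only on the order of the plant.

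In this work, the periodic competitor is allowed to enlarge the constraint set by a factor $\kappa$. The contributions are as follows.

1. For known linear plants with symmetric convex sets, triggering saves at most a factor $O(n^6/\varepsilon^2)$ in sampling rate when $\kappa=3+\varepsilon$, $0<\varepsilon\le1$. It saves nothing when $\kappa=20n^2$. These bounds do not depend on time constants, conditioning, prediction horizons or the shapes of the sets. For self-triggered controllers, they apply along every trajectory.
2. When $\kappa=3-\varepsilon$, self-triggering can save a factor $\exp(\Omega(\varepsilon^2n))$, even under worst-case disturbances and against every fixed schedule.
3. In the uncertain model class of [4], self-triggered adaptive control can beat fixed schedules by arbitrarily large factors in both rate and constraint size, already for $n=3$.

Several classical ideas enter the proofs. Subtracting indistinguishable trajectories is standard in the study of adaptive information [9]. Our forecast rule is the steering rule of Blackwell [10], used as in the control with a guide of Krasovskii and Subbotin [11]. Exponential weighting of quadratic costs goes back to [12]. Lemma 4 is a set-valued analogue of the Nikolskii-type inequalities for exponential sums in [13].

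Section II formulates the problem. Section III develops the estimates that depend only on $n$. Section IV constructs the periodic controller and proves that the threshold is sharp. Section V gives the example with time-varying parameters, and Section VI concludes.

*Notation:* $\mathbb N$ is the set of non-negative integers, $\|\cdot\|_1$ is the sum norm, and $\mathbf e_i$ is the $i$th unit vector. Sums of sets are Minkowski sums. A set $\mathcal S$ is symmetric if $\mathcal S=-\mathcal S$. A norm is Euclidean if it is induced by an inner product.

## II. Preliminaries and Problem Formulation

Consider the plant

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad t\in\mathbb N, \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^{n_u}$, disturbance $d_t\in\mathcal D$, a given initial state $x_0$, and the constraint $(x_t,u_t)\in\mathcal Z$. The following assumption holds throughout Sections II–IV.

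**Assumption 1.** The sets $\mathcal D$ and $\mathcal Z$ are nonempty, compact, convex and symmetric, and $\mathcal Z$ has nonempty interior.

Let $\|\cdot\|$ be the norm with unit ball $\mathcal Z$. A *trajectory* is any sequence $(x_t,u_t,d_t)$ satisfying (1), with arbitrary initial state and whether or not $d_t\in\mathcal D$. Trajectories form a vector space. The *peak* of a trajectory is $\sup_t\|(x_t,u_t)\|$.

**Definition 1 (Triggered controller).** A triggered controller $\Phi$ generates sampling instants $0=t_0<t_1<\cdots$, possibly finitely many, and inputs by deterministic rules. Whether $t$ is a sampling instant is a function of $x_0,\dots,x_t$. If $t_k$ is the last sampling instant not exceeding $t$, then $u_t$ is a function of $t$ and $x_0,\dots,x_{t_k}$.

The controller is *self-triggered* if $t_{k+1}$ and the intervening inputs are determined at $t_k$ from the samples taken so far. It is *time-triggered* if all instants are fixed in advance, and *$h$-periodic* if $t_k=kh$.

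As in self-triggered MPC, the input may vary between samples. Write $\Phi(d)$ for the closed-loop trajectory under $d\in\mathcal D^{\mathbb N}$. The peak and the rate of the controller are

$$\gamma(\Phi)=\sup_{d}\sup_t\|(x_t,u_t)\|,\qquad \rho(\Phi)=\sup_d\limsup_{T\to\infty}\frac{\#\{k:t_k<T\}}{T}.$$

Robust constraint satisfaction means $\gamma(\Phi)\le1$. By linearity, enlarging $\mathcal Z$ by a factor is equivalent to shrinking $\mathcal D$ and $x_0$ by that factor. Let $\gamma_h$ be the infimum of the peak over all $h$-periodic controllers. Clearly $\gamma_1\le\gamma(\Phi)$ for every $\Phi$.

**Definition 2 (Silent interval).** A controller has a silent interval of integer length $H\ge1$ if there is a history $d_0,\dots,d_{\tau-1}\in\mathcal D$ such that, for every continuation, none of $\tau+1,\dots,\tau+H-1$ is a sampling instant.

Every interval selected by a self-triggered controller is silent. Moreover, $\rho(\Phi)\le1/H$ implies a silent interval of length $H$. This is trivial for $H=1$. If it failed for $H\ge2$, every history could be continued so as to force a sample within $H-1$ steps, and repeating this would give $\rho(\Phi)\ge1/(H-1)$.

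**Definition 3 (Largest saving).** For $\kappa\ge1$, let $h^*(\Phi,\kappa)=\sup\{h:\gamma_h\le\kappa\gamma(\Phi)\}$, and define

$$S_n(\kappa)=\sup\frac{H}{h^*(\Phi,\kappa)}.$$

The supremum is over all problems of order at most $n$ satisfying Assumption 1, all integers $H\ge1$, and all controllers with $\gamma(\Phi)<\infty$ and $\rho(\Phi)\le1/H$.

Our objective is to find for which $\kappa$ the saving $S_n(\kappa)$ is polynomially bounded. We use two standard facts about a norm $\nu$ on a real vector space of dimension $k$.

- *John's theorem* [14]: there is a Euclidean norm with $|g|\le\nu(g)\le\sqrt k\,|g|$ for all $g$.
- *Auerbach's lemma* [15]: there are linear functionals $\lambda_1,\dots,\lambda_k$ of dual norm one with $\nu(g)\le\sum_l|\lambda_l(g)|$ for all $g$.

## III. Removal of Residual States

In this section, $\Phi$ has peak at most one and a silent interval of length $H$. Define

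$$\mathcal R_\ell=\sum_{t=0}^{\ell-1}A^t\mathcal D .$$

This is the set of residual states that $\ell$ steps of disturbance can leave behind. The silent interval shows that one such residual can be tolerated. A periodic controller faces infinitely many, so it must remove each of them at a summable cost.

### A. Consequences of a silent interval

**Lemma 1.**

1. For every $d\in\mathcal D^{\mathbb N}$ there is a trajectory $\Phi_0(d)$ from the origin with disturbance $d$ and peak at most one. Its input at time $t$ depends only on $d_0,\dots,d_{t-1}$.
2. For $1\le\ell\le H$ and $w\in\mathcal D^\ell$, there is a trajectory from the origin with disturbance $(w,0,0,\dots)$, zero input at times $0,\dots,\ell-1$, and peak at most one.

*Proof.* For 1), take $\Phi_0(d)=\frac12(\Phi(d)-\Phi(-d))$.

For 2), let $\bar d$ be the history of length $\tau$ in Definition 2. The trajectories $\Phi(\bar d,w,0,\dots)$ and $\Phi(\bar d,-w,0,\dots)$ have the same state at time $\tau$ and the same inputs at times $\tau,\dots,\tau+H-1$. Take half their difference from time $\tau$ onward. ∎

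### B. Exponentially weighted paths

The trajectories in Lemma 1 need not decay. The next lemma will produce decaying ones.

Let $\mathcal G$ be a subspace of $\mathbb R^n\times\mathbb R^n$ with a Euclidean norm $|\cdot|$. A *path* is a sequence $(y_k)_{k\in\mathbb N}$ with $y_0=0$ and steps $g_k=(y_k,y_{k+1})\in\mathcal G$. Let $U$ be the subspace of possible values of $y_1$. For $r\in U$ and $\alpha>0$, define

$$J_\alpha(r)=\inf\Big\{\sum_{k\ge0}\alpha^k|g_k|^2:\ (y_k)\text{ is a path with }y_1=r\Big\}.$$

**Lemma 2.** The infimum is finite and attained, and $J_\alpha$ is a positive definite quadratic form on $U$. Moreover,

$$J_\beta(r)\le(\beta/\alpha)^nJ_\alpha(r)\qquad\text{for all }\beta\ge\alpha>0. \tag{2}$$

*Proof.* *Step 1: optimal paths.* Let $V$ be the set of states that occur on paths. Paths can be added, scaled and delayed, so $V$ is a subspace. Choose a linear map $F:V\to V$ with $(y,Fy)\in\mathcal G$ for all $y\in V$.

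For any path, $r_k=y_{k+1}-Fy_k$ belongs to $U$, because $(0,r_k,Fr_k,\dots)$ is a path. Hence the paths are exactly the solutions of

$$y_{k+1}=Fy_k+r_k,\qquad y_0=0,\quad r_k\in U.$$

Every point of $V$ is reachable, so this system is controllable. Every state can therefore be driven to zero in finitely many steps, at finite cost for any $\alpha$.

Minimizing the cost from a given state means finding the point of least norm in a closed affine subspace of a Hilbert space. The minimizer exists, is unique, and is linear in the state. By the principle of optimality, it has the form $(M^ky)_{k\ge0}$ for a linear map $M:V\to V$ depending on $\alpha$. Finiteness of the cost gives $\alpha^{k/2}M^k\to0$, so $\sqrt\alpha\,M$ has spectral radius less than one.

The optimal path for $r$ is $y_k=M^{k-1}r$, $k\ge1$. Thus $J_\alpha$ is quadratic, and $J_\alpha(r)\ge|(0,r)|^2$.

*Step 2: a bound on the mean time.* Fix $r\ne0$ and its optimal path. Put $\xi_k=\alpha^{k/2}g_k$ for $k\ge0$ and $\xi_k=0$ for $k<0$. Then $\xi\in\ell_2(\mathbb Z;\mathcal G)$ has squared norm $J_\alpha(r)$.

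Delaying the optimal path by $j\ge1$ steps gives a path with $y_1=0$, which is an admissible variation. Optimality yields $\sum_k\langle\xi_k,\xi_{k-j}\rangle=0$. The translates of $\xi$ are therefore mutually orthogonal.

Let $\mathcal F$ be the space of sequences that vanish for $k<0$ and equal $\alpha^{k/2}(M^ky,M^{k+1}y)$ for $k\ge0$, with $y\in V$. Its dimension is at most $n$. For $j\ge1$, the part of the translate $(\xi_{k+j})_k$ supported on $k\ge0$ belongs to $\mathcal F$, and the remaining part is orthogonal to $\mathcal F$. The projection of this translate onto $\mathcal F$ thus has squared norm $\sum_{k\ge j}|\xi_k|^2$.

Apply Bessel's inequality, with respect to the translates, to each vector of an orthonormal basis of $\mathcal F$. Summing gives

$$\sum_{k\ge0}k\,\alpha^k|g_k|^2=\sum_{j\ge1}\sum_{k\ge j}|\xi_k|^2\le nJ_\alpha(r). \tag{3}$$

*Step 3: integration.* The function $f(s)=\ln J_{e^s}(r)$ is nondecreasing. The path that is optimal for $\alpha$ gives $J_\beta(r)\le\sum_k\beta^k|g_k|^2$, with equality at $\beta=\alpha$. By Step 1, this power series has radius of convergence greater than $\alpha$. Hence $f$ is right-continuous, and by (3) its upper right derivative is at most $n$ everywhere.

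For left-continuity, let $\alpha_i\uparrow\alpha$. The corresponding optimal paths are bounded in each coordinate. A subsequence converges coordinatewise to a path with $y_1=r$, and Fatou's lemma gives $J_\alpha(r)\le\lim_iJ_{\alpha_i}(r)$.

Thus $f(s)-ns$ is continuous and has nonpositive upper right derivative. It is nonincreasing, which is (2). ∎

**Lemma 3.** Let $1\le\ell\le H$, and put $a_k=9n(1+1/n)^{-k}$, so that $\sum_{k\ge1}a_k=9n^2$. There is a Euclidean norm $|\cdot|_*$ on the span of $\mathcal R_\ell$ with the following properties.

1. $|r|_*\le1$ for all $r\in\mathcal R_\ell$.
2. From every $r$ in this span there is a trajectory $(x_t,u_t,\tilde d_t)$ such that, for $k\ge1$ and $(k-1)\ell\le t<k\ell$,

$$\|(x_t,u_t)\|\le a_k|r|_*,\qquad \tilde d_t\in a_k|r|_*\,\mathcal D. \tag{4}$$

*Proof.* Let $\nu(y,y')$ be the infimum of $c\ge0$ for which some trajectory goes from $y$ to $y'$ in $\ell$ steps, with $\|(x_t,u_t)\|\le c$ and $\tilde d_t\in c\mathcal D$ for $0\le t<\ell$. By Assumption 1, the set on which $\nu$ is finite is a subspace $\mathcal G\subseteq\mathbb R^{2n}$. On $\mathcal G$, the infimum is attained and $\nu$ is a norm. John's theorem gives a Euclidean norm with $|g|\le\nu(g)\le\sqrt{2n}\,|g|$. We apply Lemma 2 with this norm and with

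$$\alpha=(1+1/n)^{-1},\qquad\beta=(1+1/n)^2.$$

Let $r\in\mathcal R_\ell$, and take the trajectory of Lemma 1(2) that reaches $r$ at time $\ell$. Its states at multiples of $\ell$ form a path with $y_1=r$ and $|g_k|\le1$ for all $k$. Hence $r\in U$ and $J_\alpha(r)\le n+1$. By (2), $J_\beta(r)\le e^3(n+1)$. Property 1) therefore holds for

$$|r|_*^2=\frac{J_\beta(r)}{e^3(n+1)}.$$

For any $r$ in the span, the path that attains $J_\beta(r)$ satisfies

$$\nu(g_k)\le\sqrt{2n\,e^3(n+1)}\;(1+1/n)^{-k}|r|_*\le a_k|r|_*,$$

because $2n(n+1)\le4n^2$ and $2e^{3/2}<9$. Concatenating trajectories that attain $\nu(g_1),\nu(g_2),\dots$ proves 2). ∎

We call the trajectory in (4) the *removal trajectory* of $r$. It uses a fictitious disturbance $\tilde d$, which will be cancelled by means of $\Phi_0$.

### C. The contribution of one sampling period

**Lemma 4.** For all integers $h,L\ge1$ there is $i_0\in\{0,\dots,L-1\}$ such that

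$$A^{(i_0+k)h}\mathcal R_h\subseteq\frac nL\,\mathcal R_{2Lh},\qquad k=0,\dots,L-1. \tag{5}$$

*Proof.* Put $\mathcal W_i=A^{ih}\mathcal R_h$ and $\mathcal S=\sum_{i<L}\mathcal W_i$. Let $\nu$ be the norm with unit ball $\mathcal S$ on the span of $\mathcal S$, and let $\lambda_l$ be its Auerbach functionals. The sets $\mathcal W_i$ are symmetric, so

$$\sum_{i<L}\max_{\mathcal W_i}\nu\le\sum_l\sum_{i<L}\max_{\mathcal W_i}\lambda_l=\sum_l\max_{\mathcal S}\lambda_l\le n.$$

Hence $\mathcal W_{i_0}\subseteq(n/L)\mathcal S$ for some $i_0<L$. Multiply by $A^{kh}$, and note that $A^{kh}\mathcal S\subseteq\sum_{i<2L}\mathcal W_i=\mathcal R_{2Lh}$. ∎

## IV. Periodic Min-Max Control

We first construct the periodic controller and bound its peak. We then show that the constant three cannot be lowered.

### A. Controller design

Let $\Phi$ be as in Section III. The periodic controller simulates $\Phi$ on a forecast $\hat d$ of the disturbance. The forecast error acts in open loop for a limited time, after which its residual is removed. The forecast is chosen to make this residual small.

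Suppose that $L=\lfloor H/(2h)\rfloor\ge1$. Take $|\cdot|_*$ from Lemma 3 with $\ell=2Lh$, and take $i_0$ from Lemma 4. Divide time into *windows* of $h$ steps, and group these into *blocks* of $L$ windows. Block $j\in\mathbb N$ starts at time $jLh$, and its *release time* is

$$s_j=(jL+L+i_0)h.$$

For a disturbance word $w=(w(0),\dots,w(h-1))$ and $0\le k<L$, define

$$b(w)=\sum_{t<h}A^{h-1-t}w(t),\qquad M_kw=A^{(i_0+L-1-k)h}\,b(w).$$

If $w$ acts in window $k$ of a block, then $M_kw$ is its effect on the state at the release time. By (5) and Lemma 3(1),

$$|M_kw|_*\le n/L\qquad\text{for all }w\in\mathcal D^h. \tag{6}$$

**Algorithm 1 (Periodic controller).** Put $c=36n^3/\sqrt L$. Steps 1–4 are performed for each block $j$.

1. Set $z_0=0$.
2. At the start of window $k=0,\dots,L-1$, choose a forecast $\hat w_k\in\mathcal D^h$ that maximizes $\langle z_k,M_k\hat w_k\rangle_*$. The forecasts of all windows form the sequence $\hat d$.
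3. At the end of that window, set $z_{k+1}=z_k+M_k(w_k-\hat w_k)$, where $w_k$ is the actual disturbance word.
4. Put $r_j=z_L$. Let $P_j$ be the following trajectory. Until $s_j$, it is the zero-input response from the origin to $d-\hat d$ restricted to block $j$. It reaches $r_j$ at time $s_j$ and then follows the removal trajectory of $r_j$.
5. Let $\tilde d$ be the sum of the fictitious disturbances of all removal trajectories. At every time, apply the input of

$$\Phi(\hat d)+\sum_{j\ge0}P_j-c\,\Phi_0(\tilde d/c). \tag{7}$$

**Remark 1.** Step 3 uses $w_k$ only through $b(w_k)$, which is determined by two successive samples and the applied inputs. No measurements between samples are needed.

### B. Robust constraint satisfaction

**Theorem 1.** Let Assumption 1 hold. Suppose that a triggered controller $\Phi$ for (1) has finite peak and a silent interval of length $H$. Then, for every integer $1\le h\le H$,

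$$\gamma_h\le\min\Big\{20n^2,\ 3+144\,n^3\sqrt{h/H}\Big\}\,\gamma(\Phi). \tag{8}$$

In particular, (8) holds if $\rho(\Phi)\le1/H$, or if $\Phi$ is self-triggered and selects the interval $H$ at least once on some trajectory.

*Proof.* By scaling $\mathcal Z$, it suffices to assume $\gamma(\Phi)\le1$ and to bound $\gamma_h$ by the minimum in (8). We first analyze Algorithm 1, assuming $L\ge1$.

*Residuals.* The choice of the forecast gives $\langle z_k,M_k(w_k-\hat w_k)\rangle_*\le0$ for every $w_k\in\mathcal D^h$. By (6), $|z_{k+1}|_*^2\le|z_k|_*^2+4n^2/L^2$. Hence

$$|r_j|_*\le2n/\sqrt L. \tag{9}$$

*Released blocks.* Fix a time $t$ and consider the blocks with $s_j\le t$. Release times are $\ell/2$ apart. For each $k\ge1$, at most two blocks therefore satisfy $(k-1)\ell\le t-s_j<k\ell$. By (4) and (9), the released blocks contribute a state-input pair of norm at most

$$2\cdot9n^2\cdot2n/\sqrt L=c.$$

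For the same reason $\tilde d_t\in c\mathcal D$. The last term of (7) is thus well defined and has peak at most $c$.

*Unreleased blocks.* Let $j_0$ be the least index with $s_{j_0}>t$. Then $0\le t-j_0Lh<\ell$. At time $t$, the sum $\sum_{j\ge j_0}P_j$ is the zero-input response to $d-\hat d$, started from the origin at time $j_0Lh$. Since $d_s-\hat d_s\in2\mathcal D$, Lemma 1(2) bounds its norm by two.

*Implementation.* Let $t'$ be the largest multiple of $h$ not exceeding $t$. The input of (7) at time $t$ depends only on forecasts chosen by time $t'$ and on residuals with $s_j\le t'$. The controller is therefore $h$-periodic.

The trajectory (7) starts at $x_0$, and its disturbance is $\hat d+(d-\hat d)+\tilde d-\tilde d=d$. It is therefore the actual trajectory of the plant. Since $\Phi(\hat d)$ has peak at most one and $L\ge H/(4h)$, we obtain

$$\gamma_h\le1+2+2c\le3+144\,n^3\sqrt{h/H}.$$

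*The bound $20n^2$.* For any $h\le H$, use the same construction with $L=1$, $i_0=0$, $\ell=h$, $\hat d=0$ and $c=9n^2$. Now $r_j\in\mathcal R_h$, so $|r_j|_*\le1$. Release times are $\ell$ apart, so the released blocks contribute at most $c$, and $\tilde d_t\in c\mathcal D$. The current block contributes at most one by Lemma 1(2). Hence $\gamma_h\le2+18n^2\le20n^2$.

Finally, if $\lfloor H/(2h)\rfloor=0$, then $h/H>1/2$, and the minimum in (8) equals $20n^2$. ∎

**Remark 2.** Some dependence on $n$ is necessary in (8). Let the state consist of a scalar $q_t$, freely set in $[-1,1]$ by the previous disturbance, and the last $n-1$ values of $q-u$. Start from zero. Take as norm the maximum of $|q|$, $|u|$, and $1/H$ times the sum of the absolute stored values.

A controller that applies zero for $H$ steps, and afterwards samples at every step with $u=q$, has peak at most one. At every unsampled time, the disturbance can force $|q-u|\ge1$. Hence $\gamma_h\ge\lfloor(n-1)/2\rfloor/H$ for all $h\ge2$.

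### C. Sharpness of the factor three

**Theorem 2.** Let $0<\varepsilon\le1$ and $\eta=\varepsilon/21$, and let $K>\eta^{-2}$ be an integer. There are a plant of order $3K$, with $x_0=0$ and polytopes $\mathcal D,\mathcal Z$ satisfying Assumption 1, and a self-triggered controller $\Phi$ with

$$\gamma(\Phi)\le1+\eta^2,\qquad\rho(\Phi)\le4e^{-\eta^2K/4}.$$

For this plant, every time-triggered controller with rate at most $\eta$ has peak greater than $3-20\eta$, which exceeds $(3-\varepsilon)\gamma(\Phi)$.

*Proof.* *Step 1: the plant.* Put $\theta=\eta^2K-1>0$ and $H_0=\lceil e^{\theta/4}\rceil$. For $i=K,K-1,\dots,1$ in turn, first choose $\mu_i\in(0,1/H_0]$ and then an integer $T_i\ge1$ such that

$$(1-\mu_i)^{T_{i+1}+\dots+T_K}\ge1-\eta/2,\qquad(1-\mu_i)^{T_i}\le\eta/2. \tag{10}$$

The state is $x=(q,y,p)\in\mathbb R^{3K}$, the input is $u\in\mathbb R^K$, and the disturbance satisfies $\|w_t\|_1\le1$. The dynamics are

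$$\begin{aligned}q_{t+1}&=w_t,\\ y_{t+1,i}&=(1-\mu_i)y_{t,i}+\mu_iq_{t,i},\\ p_{t+1,i}&=(1-\mu_i)p_{t,i}+\mu_i(q_{t,i}-u_{t,i}).\end{aligned}$$

The constraint norm is

$$\|(x,u)\|=\max\Big\{\|q-u\|_1+\frac{\|y\|_1}{K},\ \frac{\|p\|_1}{\theta+1},\ \|q\|_1\Big\}. \tag{11}$$

*Step 2: the self-triggered controller.* Call a sampling instant $t$ an *alarm* if $\|y_t\|_1+\|p_t\|_1>\theta$. At an alarm, apply $u_t=q_t$ and sample again at $t+1$. Otherwise apply zero for $H_0$ steps and sample again at $t+H_0$.

During a zero-input interval, each of $\|y\|_1$ and $\|p\|_1$ grows by at most $1/H_0$ per step, and so stays at most $\theta+1$. An alarm step does not increase $\|p\|_1$. At an alarm, $q-u=0$ and $\|y\|_1\le K$. Hence

$$\gamma(\Phi)\le1+(\theta+1)/K=1+\eta^2.$$

*Step 3: its rate.* For an arbitrary disturbance, define

$$k_s(j)=\sum_i|q_{s,i}|\,\mu_i(1-\mu_i)^{j-1}\quad(j\ge1),\qquad G_t=\sum_{s<t}k_s(t-s).$$

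Each $k_s$ is nonincreasing and has sum at most one. For every integer $l\ge1$,

$$G_t^{\,l}\le l\sum_{s<t}k_s(t-s)\Big(\sum_{s'\le s}k_{s'}(t-s')\Big)^{l-1}\le l\sum_{s<t}k_s(t-s)\,G_{s+1}^{\,l-1}.$$

Summing over $t$ gives $\sum_{t=1}^TG_t^{\,l}\le l\sum_{t=1}^TG_t^{\,l-1}$. By induction $\sum_{t=1}^TG_t^{\,l}\le l!\,T$, and therefore

$$\sum_{t=1}^Te^{G_t/2}\le2T.$$

Under $\Phi$, the vector $q_t-u_t$ is either $q_t$ or zero, so $\|y_t\|_1+\|p_t\|_1\le2G_t$. An alarm thus requires $G_t>\theta/2$, and alarms have upper density at most $2e^{-\theta/4}$. The other samples have upper density at most $1/H_0$. Hence $\rho(\Phi)\le3e^{-\theta/4}\le4e^{-\eta^2K/4}$.

*Step 4: fixed schedules.* Suppose that a time-triggered controller has rate at most $\eta$ and peak at most $3-20\eta$.

Keep $q_t=0$ before a time $\tau\ge1$. Then, in consecutive stages $i=1,\dots,K$, make $q_t=\mathbf e_i$ for $T_i$ steps. Put $T=\tau+\sum_iT_i$ and $\omega_{t,i}=\mu_i(1-\mu_i)^{T-1-t}$. Then

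$$p_{T,i}=\sum_{t<T}\omega_{t,i}(q_{t,i}-u_{t,i}),\qquad\sum_{t<T}\omega_{t,i}\le1.$$

By (10), the weights $\omega_{t,i}$ of the times in stage $i$ sum to at least $1-\eta$. Also, $y_{t,i}\ge1-\eta$ from the end of stage $i$ until time $T$.

Call the last $K'=\lfloor\eta K\rfloor$ stages *late*. Since $\eta K>1$, we have $K'\ge\eta K/2$. Let $\sigma_i$ be the sum of $\omega_{t,i}$ over the sampling instants in stage $i$. The upper limit of the averages of $\sigma_i$ over $\tau$ is at most the rate, hence at most $\eta$. Fix $\tau$ so that the mean of $\sigma_i$ over the late stages is at most $2\eta$.

Let $t$ be an unsampled time in a late stage $i$. At least $(1-\eta)K$ stages are complete, so $\|y_t\|_1/K\ge1-2\eta$. Replacing $w_{t-1}=\mathbf e_i$ by $-\mathbf e_i$ changes neither $y_t$ nor $u_t$. For that disturbance, (11) gives

$$|1+u_{t,i}|+1-2\eta\le3-20\eta.$$

On the original trajectory, therefore, $q_{t,i}-u_{t,i}=1-u_{t,i}\ge18\eta$. These times have total weight at least $1-\eta-\sigma_i$. At all other times, $q_{t,i}-u_{t,i}\ge-3$. Since $18\eta\le1$,

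$$p_{T,i}\ge18\eta(1-\eta-\sigma_i)-3(\eta+\sigma_i)\ge14\eta-4\sigma_i.$$

Summing over the late stages gives

$$\|p_T\|_1\ge6\eta K'\ge3\eta^2K=3(\theta+1).$$

The peak is then at least three, a contradiction. Finally, $(3-21\eta)(1+\eta^2)<3-20\eta$ because $3\eta<1$. ∎

**Corollary 1 (Threshold).** Let $0<\varepsilon\le1$. For every $n$,

$$S_n(3+\varepsilon)\le2\cdot144^2\,n^6/\varepsilon^2,\qquad S_n(20n^2)\le1.$$

For all sufficiently large $n$, depending on $\varepsilon$,

$$S_n(3-\varepsilon)\ge\exp(\varepsilon^2n/6000).$$

*Proof.* Put $\zeta=H\varepsilon^2/(144^2n^6)$ and $h=\max\{1,\lfloor\zeta\rfloor\}$, so that $h\ge\zeta/2$. Then $\gamma_h\le(3+\varepsilon)\gamma(\Phi)$. This follows from Theorem 1 if $\zeta\ge1$, and from $\gamma_1\le\gamma(\Phi)$ otherwise. This proves the first bound. The second is Theorem 1 with $h=H$.

For the third, apply Theorem 2 with $K=\lfloor n/3\rfloor$. Then $h^*(\Phi,3-\varepsilon)\le21/\varepsilon$, and we may take $H=\lfloor\frac14\exp(\varepsilon^2K/1764)\rfloor$. The claim follows because $3\cdot1764<6000$. ∎

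**Remark 3.** Theorem 1 also limits what learning a constant parameter can achieve. Consider $x_{t+1}=A(v)x_t+B(v)u_t+d_t$ under Assumption 1, with a deterministic self-triggered adaptive controller that robustly satisfies the constraints. For each fixed $v$, this is a triggered controller of peak at most one.

Let $0<\varepsilon\le1$, and let $h_v$ be the supremum of the periods with $\gamma_h\le3+\varepsilon$ for the plant $(A(v),B(v))$. By the proof of Corollary 1, every interval that the adaptive controller ever selects is at most $2\cdot144^2n^6\varepsilon^{-2}h_v$. The periodic benchmark in this comparison knows $v$.

## V. Illustrative Example

Time-varying parameters change the conclusion. Consider the following plant, which belongs to the model class of [4]:

$$y_{t+1}=(1-\delta-v_t)y_t+d_t,\qquad q_{t+1}=v_t'\,y_t,\qquad z_{t+1}=q_t-u_t. \tag{12}$$

The initial state is zero. The disturbance and the unmeasured parameters satisfy

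$$|d_t|\le\delta,\qquad|v_t'|\le v_t\le\tfrac12,\qquad|v_{t+1}-v_t|\le\delta.$$

The constraints are $|y|,|q|,|u|\le1$ and $|z|\le12H\delta$. The suprema defining peak and rate now also range over the parameter sequences.

**Theorem 3.** Let $H\ge1$ and $k\ge2$ be integers, and put $\delta=k^{-2}$. The plant (12) admits a self-triggered controller with peak at most one and rate at most $1/H$. Every time-triggered controller that omits infinitely many instants has peak at least $k/(48H)$.

*Proof.* From $|y_{t+1}|\le(1-\delta-v_t)|y_t|+\delta$ we obtain $|y_t|\le1$ and $\sum_{t<T}(\delta+v_t)|y_t|\le\delta T$. Hence

$$\sum_{t<T}|y_{t+1}-y_t|\le2\delta T. \tag{13}$$

The unknown quantity $\pi_t=v_t|y_t|$ satisfies

$$\pi_t\le|y_{t+1}-y_t|+\delta,\qquad\pi_{t+1}\le\pi_t+2\delta,\qquad|q_{t+1}|\le\pi_t. \tag{14}$$

The first inequality is a set-membership update from two samples. The second propagates the estimate through the drift bound, as in [4].

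Put $P=4H$. Apply $u_t=q_t$ at sampling instants and zero otherwise. If both $t-1$ and $t$ are sampling instants and $|y_t-y_{t-1}|\le P\delta$, take the next sample at $t+P$. After any other sampling instant, take the next sample one step later.

At a time $s$ strictly inside an interval of length $P$ that starts at $t$, (14) gives

$$|q_s|\le P\delta+\delta+2\delta(s-t)\le3P\delta=12H\delta.$$

Thus $|z|\le12H\delta$ at all times. Since $|y|\le1$ and $|q|,|u|\le1/2$, the peak is at most one.

Every sampling instant $t\ge1$ starts an interval of length $P$, ends one, or satisfies $|y_t-y_{t-1}|>P\delta$. By (13), the rate is at most $1/P+1/P+2/P=1/H$.

Now fix a schedule and a sufficiently late omitted instant $t$. Take $d\equiv\delta$, and keep $v=0$ long enough that $y\ge1/2$. Then let $v$ run through $\delta,2\delta,\dots,k\delta$, timed so that $v_{t-1}=k\delta=1/k$. During this ramp $y_{s+1}\ge(1-v_s)y_s$, so

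$$y_{t-1}\ge\tfrac12\Big(1-\delta\sum_{j<k}j\Big)\ge\tfrac14.$$

The two choices $v'_{t-1}=\pm1/k$ lead to the same input $u_t$. For one of them $|z_{t+1}|\ge1/(4k)$. Dividing by $12H\delta$ proves the claim. ∎

Since $k$ can be chosen after $H$, both advantages can be made arbitrarily large at once. The lower bound also covers time-triggered controllers that estimate the parameters.

## VI. Conclusion

For known linear plants with symmetric convex disturbance and constraint sets, we bounded the benefit of triggering in terms of the order of the plant alone. When the periodic competitor may enlarge the constraints by a fixed factor above three, the saving in sampling rate is at most polynomial in the order. Below three it can be exponential. With unknown time-varying parameters, no bound in terms of the order is possible against fixed schedules.

The numerical constants other than three, and the powers of $n$, have not been optimized. We have not determined the behavior at $\kappa=3$, nor whether $S_n(\kappa)$ is finite for $1<\kappa\le3$.
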